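# Generalization Bounds on Learning the Metric of a Gaussian Kernel: The Price of the Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to learn a large-margin classifier together with the full metric of its Gaussian kernel on $\mathbb R^l$. Let $\rho$ be the ratio of the norm bound to the margin. The pseudo-dimension of this kernel family gives the complexity $\rho^2+l^2$. We show that the true complexity is $\rho^2+l\rho$. If the classifier may add an offset of at most $\beta$ times the margin, the complexity becomes $\rho^2+l\min\{l,\rho+\beta^2\}$. The saving is peculiar to the Gaussian: every other non-constant radial kernel that is positive definite in all dimensions costs at least $l\min\{l,\rho^2\}$, even without an offset. The resulting generalization bounds hold for i.i.d. data and for data drawn from a finite pool of Markov chains.

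## 1 Introduction

A Gaussian kernel $\exp(-(x-x')^TA(x-x'))$ is specified by a positive semidefinite matrix $A$, which determines the directions of the input that matter. Fitting $A$ together with the predictor is a simple form of feature learning. It goes back to Poggio and Girosi [12], and the same idea underlies recursive feature machines [13]. The matrix has $l(l+1)/2$ free entries, and one would like to know how many of them must be paid for in samples.

Write $\rho$ for the norm bound divided by the margin. For a fixed kernel the complexity is $\rho^2$, and sharp forms of this bound are known [7, 10]. Ying and Zhou [19] showed that Gaussians with flexible variances are learnable. Srebro and Ben-David [15] proved an estimation error of $\tilde O(\sqrt{(d_{\mathcal K}+\rho^2)/n})$ for kernel families of pseudo-dimension $d_{\mathcal K}$. They bounded $d_{\mathcal K}$ by $l(l+1)/2$ for the full Gaussian family, and by $\tilde O(rl)$ when $A$ has rank at most $r$. Ying and Campbell [18] used Rademacher chaos to obtain a bound in terms of $d_{\mathcal K}\rho^2$. Huang et al. [9] gave regression bounds with the factor $rl$ for linear maps of prescribed rank $r$. Truong [17] considered kernel learning from a pool of Markov chains, with the full Gaussian family as the example for the pseudo-dimension bound.

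These bounds charge for $A$ by counting its parameters. The classifiers in [17] have no offset, whereas support vector machines usually have one, and a parameter count cannot tell the two models apart. In this work we ask whether the offset matters when the metric is learned. It does, by a polynomial factor. Up to logarithms, the complexities are as follows.

| Kernel with a learned metric | Complexity |
|---|---|
| Gaussian, no offset | $\rho^2+l\rho$ |
| Gaussian, offset at most $\beta\le\rho$ margins | $\rho^2+l\min\{l,\rho+\beta^2\}$ |
| Laplace, Matérn, or any other proper scale mixture of Gaussians, no offset | at least $l\min\{l,\rho^2\}$ |

At $\rho=\sqrt l$, for example, one extra scalar parameter raises the complexity from $l^{3/2}$ to $l^2$. To our knowledge, the first line and the transition at $\beta\approx\sqrt\rho$ are new even for i.i.d. data. The first line lies below what the Rademacher complexity or the fat-shattering dimension of the class can give (Remark 8). It comes from a dimension reduction which reproduces the sign of a Gaussian kernel classifier from $O(\rho\log\rho)$ linear measurements of the input.

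## 2 Preliminaries

### 2.1 Problem settings

Let $K_A(x,x')=\exp(-(x-x')^TA(x-x'))$ on $\mathbb R^l$, and let $\mathcal H_{K_A}$ be its reproducing kernel Hilbert space (RKHS). We study the class
$$\mathcal F:=\{f_0+b:\ A\succeq0,\ f_0\in\mathcal H_{K_A},\ \|f_0\|_{K_A}\le B,\ |b|\le b_0\}.$$
Neither $A$ nor the inputs are assumed bounded. For a margin $\delta>0$, put $\rho:=B/\delta$ and $\beta:=b_0/\delta$. We assume $\rho\ge3$ and $0\le\beta\le\rho$. The class in [17] has $\beta=0$. In all proofs we rescale so that $\delta=1$.

The dataset comes from a finite pool $\mathcal P$ of independent stationary Markov chains on $\mathbb R^l\times\{\pm1\}$. Chain $P$ has stationary law $\pi_P$ and contributes a fixed number $n_P=\mu_Pn\geq 1$ of consecutive states. Its mixing time $\tau_P$ is the least $j\ge1$ with $\sup_z d_{\rm TV}(P^j(z,\cdot),\pi_P)\le1/4$. Put $\bar\tau:=\sum_P\mu_P\tau_P$, so that $\bar\tau=1$ for i.i.d. data. As in [17], define
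$$R(f):=\sum_P\mu_P\,\pi_P\{yf(x)\le0\},\qquad \hat R_\delta(f):=\frac1n\sum_{i=1}^n\mathbf 1\{Y_if(X_i)<\delta\},\qquad \mathcal E_\delta(f):=R(f)-\hat R_\delta(f).$$

**Definition 1.** The *margin dimension* $D$ is the largest $N$ for which there are labelled points $(x_i,y_i)_{i\le N}$ with the following property. For every $I\subset[N]$, some $f\in\mathcal F$ has $y_if(x_i)\ge\delta$ for $i\in I$ and $y_if(x_i)\le0$ for $i\notin I$.

Points $x_1,\dots,x_N$ are *shattered with margin* if for every $\sigma\in\{\pm1\}^N$ some $f\in\mathcal F$ has $\sigma_if(x_i)\ge\delta$ for all $i$. This implies $D\ge N$.

### 2.2 Mathematical Backgrounds

We use the following published results.

**(F1)** For $L$ ranging over $\mathbb R^{r\times l}$, the functions $\xi\mapsto|L\xi|^2$ have pseudo-dimension $O(rl)$, since they are quadratic in $rl$ parameters [2, Chapter 8]. Composition with a fixed nondecreasing function does not increase the pseudo-dimension. A $[0,1]$-valued class of pseudo-dimension $p\geq1$ has an $\varepsilon$-net of size $\varepsilon^{-O(p)}$ in $L_2(Q)$, for every finitely supported probability measure $Q$ and every $\varepsilon\le1/2$ [8].

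**(F2)** Let a class of partial Boolean functions on $m\geq2$ points have VC dimension at most $D$, where $D\geq1$. Then there are at most $\exp(O(D\log^2m))$ total Boolean functions such that each member of the class is extended by one of them [1].

**(F3)** Consider $m$ consecutive states of a Markov chain with mixing time $\tau$. If changing one state changes a function $Z$ by at most $a$, then $\mathbb P(|Z-\mathbb EZ|\ge u)\le2\exp(-2u^2/(9\tau ma^2))$ [11].

**(F4)** Fix $N\geq2$ points. For every possibly randomized learner that uses $m$ i.i.d. examples, there is a labelled distribution on these points for which its expected error exceeds the Bayes error by $\Omega(\min\{1,\sqrt{N/m}\})$ [5, Chapter 14].

#### 2.2.1 Reproducing Kernel Hilbert Space

For a Euclidean space $E$, let $\mathcal H(E)$ be the RKHS of $\Gamma(z,z'):=e^{-|z-z'|^2/2}$. In any orthonormal coordinates, the functions
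$$e_\alpha(z):=e^{-|z|^2/2}z^\alpha/\sqrt{\alpha!}$$
form an orthonormal basis [16]. Translations are isometries of $\mathcal H(E)$. Reading off the coefficients of degrees zero and two therefore gives, at every point $z$,
$$|g(z)|\le\|g\|,\qquad \|\nabla^2g(z)+g(z)I\|_F\le\sqrt2\,\|g\|. \tag{1}$$

Pulling a kernel back by a map does not increase RKHS norms. In particular, $g\circ L$ has norm at most $\|g\|$ in $\mathcal H_{K_A}$ when $A=L^TL/2$. Conversely, every $f_0\in\mathcal H_{K_A}$ equals $g\circ(2A)^{1/2}$ for some $g\in\mathcal H(\mathbb R^l)$ of the same norm.

### 2.3 Notations

The letters $c,C,C_0,C_1$ denote positive absolute constants. Matrices carry the Frobenius inner product. Define
$$\eta(a):=a\log(2e\rho/a)\quad\text{for }0<a\le2\rho,$$
with $\eta(0):=0$ and $\eta(a):=2\rho$ for $a>2\rho$. This function is nondecreasing and concave, hence subadditive.

For $s\ge3$ and $\theta$ uniform on the unit sphere of $\mathbb R^s$, let $\Omega_s(r):=\mathbb E\cos(r\sqrt s\,\theta_1)$. Let $\mathcal J_s$ be the family of positive semidefinite kernels
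$$J(z,z')=e^{-|L_1\xi|^2/2}\Big(e^{-|L_2\xi|^2/2}+\Omega_s(|L_2\xi|)\Big),\qquad \xi=z-z',$$
with $L_1\in\mathbb R^{3s\times l}$ and $L_2\in\mathbb R^{s\times l}$. Each of them depends on only $4s$ linear measurements of the input. The family is closed under composition with linear maps of $\mathbb R^l$.

## 3 Main Results

A random projection to $s$ dimensions perturbs inner products by about $s^{-1/2}$. On a function of norm $\rho$ this gives an error of about $\rho/\sqrt s$, which leads to the familiar requirement $s\approx\rho^2$ [3]. We will obtain an error of about $\rho/s$ wherever the function itself is small.

The first step is a structure lemma. Its proof uses the energy-increment method of Frieze and Kannan [6].

**Lemma 2.** *Let $g\in\mathcal H(\mathbb R^l)$ with $\|g\|\le\rho$, let $s\geq1$, and put $t:=\rho/\sqrt s$. There is a subspace $V$ of dimension at most $3s$ with the following property. Write $z=v+w$ with $v\in V$ and $w\in V^\perp$, and expand in powers of $w$:*
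$$g(v+w)=e^{-|w|^2/2}\Big(a_0(v)+\langle a_1(v),w\rangle+\tfrac12w^Ta_2(v)w+\cdots\Big),$$
*with $a_2(v)$ symmetric. Put $h(z):=g(z)-e^{-|w|^2/2}a_0(v)$ and $H(z):=\nabla_w^2h(z)+h(z)I_{V^\perp}$. Then, for all $z$,*
$$|h(z)|\le t,\qquad \big\|H(z)-e^{-|w|^2/2}a_2(v)\big\|_F\le6t. \tag{2}$$

*Proof.* Let $\Pi_V^j$ be the orthogonal projection that keeps the terms of degree at most $j$ in $w$. Take a unit vector $u\perp V$, put $W=V+\mathbb Ru$, and write $w=ru+w'$ with $w'\in W^\perp$. In adapted coordinates, each $e_\alpha$ has a degree $i$ in $r$ and a degree $i'$ in $w'$. The projection $\Pi_V^j$ keeps the terms with $i+i'\le j$, and $\Pi_W^j$ keeps those with $i'\le j$. Thus $\Pi_W^j-\Pi_V^j$ is an orthogonal projection.

Start from $V=\{0\}$. Whenever $\|(\Pi_W^j-\Pi_V^j)g\|>t$ for some $u$ and some $j\in\{0,1,2\}$, replace $V$ by $W$. Each step increases $\sum_{j\le2}\|\Pi_V^jg\|^2$ by more than $t^2$, and this sum is at most $3\rho^2=3st^2$. So the process stops with $\dim V\le3s$. If $V=\mathbb R^l$, there is nothing more to prove.

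Otherwise, fix a unit vector $u\perp V$. Let $g_j$ be the part of $g$ with $i\ge1$ and $i'=j$. The stopping rule gives $\|g_j\|\le t$ for $j\le2$. Since $h(v+ru)=g_0(v+ru)$, the first bound in (2) follows. The part of $g_0$ with $i=1$ has norm $\|\langle a_1(\cdot),u\rangle\|_{\mathcal H(V)}$. As $u$ is arbitrary, $|a_1(v)|\le t$ for all $v$.

Now decompose
$$h=(g_0+g_1+g_2)+e^{-(r^2+|w'|^2)/2}\Big(\langle a_1(v),w'\rangle+\tfrac12w'^Ta_2(v)w'\Big)+(\text{terms with }i'\ge3),$$
and evaluate $H$ at $w'=0$. Let $Q$ be the projection onto $W^\perp$. The contributions are as follows.

- By (1), the first bracket contributes a matrix of norm at most $\sqrt6\,t$.
- The $a_1$ term contributes only mixed derivatives in $r$ and $w'$, of total norm at most $\sqrt2\,|r|e^{-r^2/2}t\le t$.
- The $a_2$ term contributes $e^{-r^2/2}Qa_2(v)Q$.
- The terms with $i'\ge3$ contribute zero.

Hence $\|H(v+ru)-e^{-r^2/2}Qa_2(v)Q\|_F\le(\sqrt6+1)t$. At $r=0$ we have $H(v)=a_2(v)$, and the $a_1$ contribution vanishes, so $\|a_2(v)-Qa_2(v)Q\|_F\le\sqrt6\,t$. The triangle inequality gives (2), because $2\sqrt6+1\le6$. ∎

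Next, we keep the coordinates in $V$ and project $V^\perp$ at random. The leading error is linear in $H(z)$. By (2), it is close to a single function of small norm, which can be subtracted. The remaining error is either small or nearly proportional to the value of $g$. Appendix A carries this out and proves the following lemma.

**Lemma 3.** *Let $g\in\mathcal H(\mathbb R^l)$ with $\|g\|\le\rho$, and let $s\ge C_0\rho$ be an integer. There are a random kernel $J\in\mathcal J_s$ and a random function $\tilde g\in\mathcal H_J$ with $\mathbb E\|\tilde g\|_J^2\le2\rho^2$ such that, for each $z\in\mathbb R^l$, with probability at least $0.99$,*
$$|\tilde g(z)-g(z)|\le C\left(\frac{\rho\log s}{s}+\frac{1+\eta(|g(z)|)}{\sqrt s}\right). \tag{3}$$

We also need a counting step. It adapts the kernel-covering argument of [15] so that some points may be misclassified. The proof is in Appendix B.

**Lemma 4.** *Let $\mathcal J$ be either $\mathcal J_s$, with $p:=sl$, or $\{K_A:A\succeq0\}$, with $p:=l^2$. Fix labelled points $(x_i,y_i)_{i\le N}$. Suppose that for every $\sigma\in\{\pm1\}^N$ there are $J\in\mathcal J$, a function $\tilde g$ with $\|\tilde g\|_J\le3\rho$, and $|b|\le\rho$ such that*
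$$\sigma_i\Big(y_i(\tilde g(x_i)+b)-\tfrac12\Big)\ge\tfrac14$$
*for at least $0.9N$ indices $i$. Then $N\le C(\rho^2+p\log\rho)$.*

In the other direction, Appendix C gives explicit shattered sets.

**Proposition 5.** *The class $\mathcal F$ shatters with margin a set of at least $cD_-$ points, where*
$$D_-:=\rho^2+l\min\big\{l,\ \rho\sqrt{\log\rho}+\eta(\beta)^2\big\}.$$

Together these results determine the margin dimension.

**Theorem 6.** *For all $l\ge1$, $\rho\ge3$ and $0\le\beta\le\rho$,*
$$cD_-\ \le\ D\ \le\ C\Big(\rho^2+l\log\rho\cdot\min\big\{l,\ \rho\log\rho+\eta(\beta)^2\big\}\Big).$$
*In particular, without an offset,*
$$c(\rho^2+l\rho)\le D\le C(\rho^2+l\rho\log^2\rho).$$

The general bounds differ by a factor of at most $C\log^{3/2}\rho$, which does not depend on $l$. We do not determine the exact power of the logarithm. The form of $D_-$ shows that, for $\beta=0$ and large $l$, it cannot be removed entirely.

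*Proof of Theorem 6.* The lower bound is Proposition 5. For $\beta=0$, note that $\rho^2+l\min\{l,\rho\}\ge(\rho^2+l\rho)/2$.

For the upper bound, take $N$ labelled points as in Definition 1. Lemma 4, applied to the Gaussian family itself, gives $N\le C(\rho^2+l^2\log\rho)$.

Now put $s:=\lceil C_1(\rho\log\rho+\eta(\beta)^2)\rceil$. Given $\sigma$, let $f=g\circ L+b$ realize $I=\{i:\sigma_i=1\}$, with $\|g\|\le\rho$. Let $\tilde g$ be given by Lemma 3, and put $\tilde f:=\tilde g\circ L+b$. Subadditivity and concavity of $\eta$ give
$$\eta(|g(Lx)|)\le\eta(\beta)+\max\{1,|f(x)|\}\log(2e\rho).$$
Also $\log s\le\log(6C_1)+2\log\rho$. If $C_1$ is large enough, (3) therefore shows that each $x_i$ satisfies, with probability at least $0.99$,
$$|\tilde f(x_i)-f(x_i)|\le\tfrac14\max\{1,|f(x_i)|\}. \tag{4}$$

By Markov's inequality, (4) fails for more than $0.1N$ indices with probability at most $0.1$. Likewise, $\|\tilde g\|_J>3\rho$ with probability at most $2/9$. Fix a realization that avoids both events.

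Under (4), $y_if(x_i)\ge1$ implies $y_i\tilde f(x_i)\ge3/4$, and $y_if(x_i)\le0$ implies $y_i\tilde f(x_i)\le1/4$. Lemma 4 thus applies to $\mathcal J_s$ and gives $N\le C(\rho^2+sl\log\rho)$. ∎

The argument rests on the factorization of the Gaussian over orthogonal directions. The next result shows that this is essential. By Schoenberg's theorem, the normalized continuous radial kernels that are positive definite in every dimension have the form $\psi(|z-z'|^2)$, where $\psi(a)=\int_{[0,\infty)}e^{-ua}\,\nu(du)$ for a probability measure $\nu$. Point masses give the Gaussians and the constant kernel.

**Theorem 7.** *Suppose that $\nu$ is not a point mass. Replace $K_A$ by $\psi((x-x')^TA(x-x'))$ in the definition of $\mathcal F$, and take $\beta=0$. There are $c_\psi>0$ and $\rho_\psi$ such that, for $l\ge2$ and $\rho\ge\rho_\psi$, this class shatters with margin at least $c_\psi\,l\min\{l,\rho^2\}$ points.*

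The proof is in Appendix C.

**Remark 8.** The Gaussian class without an offset shatters $l$ points with margin $B/2$ (Appendix C, Step 1). Its worst-case Rademacher complexity is therefore at least $cB\sqrt{l/n}$ for $n\ge l$, and the usual contraction argument cannot give a complexity below $l\rho^2$. Step 3 of Appendix C uses the same offset for all sign patterns. With $\beta=\rho$, it shows that the class without an offset has fat-shattering dimension at least $c\,l\min\{l,\rho^2\}$ at scale $\delta$. That shattering takes place at a level far from zero, where it has no effect on classification.

We now turn to the estimation error on mixed datasets.

**Theorem 9.** *For $n\ge2$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, every $f\in\mathcal F$ satisfies*
$$\mathcal E_\delta(f)\le C\sqrt{\frac{\bar\tau\,\big(D\log^3n+\log(1/\alpha)\big)}{n}}.$$
*Without an offset, the right-hand side is $\tilde O\big(\sqrt{\bar\tau(\rho^2+l\rho)/n}\big)$.*

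The proof, in Appendix D, uses blocking in the manner of Yu [20]. We do not use the symmetrization lemma of [17], because exchanging individual states with those of an independent copy does not preserve the law of a Markov chain. Indeed, the mixing time must multiply the complexity, as our last result shows.

**Theorem 10.** *For all integers $n,\tau\ge1$ and every learning algorithm with output $\hat f$, there is a stationary chain with law $\pi$ and mixing time at most $2\tau$ such that*
$$\mathbb ER(\hat f)-\inf_{f\in\mathcal F}\pi\{yf(x)<\delta\}\ge c\min\big\{1,\sqrt{\tau D_-/n}\big\}.$$
*For some such chain, $\mathbb E\sup_{f\in\mathcal F}\mathcal E_\delta(f)$ obeys the same lower bound.*

*Proof.* Take $N\geq\max\{2,cD_-\}$ points shattered with margin, as in Appendix C. For a labelled distribution $\pi$ on them, consider the chain that draws afresh from $\pi$ with probability $1/\tau$ and otherwise stays in place. Its mixing time is at most $2\tau$.

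With probability at least $1/2$, the trajectory uses at most $m:=\lceil2(1+n/\tau)\rceil$ draws. This event is independent of the values drawn. Conditionally on it, the algorithm is a randomized learner that uses $m$ i.i.d. examples. The excess over the Bayes error is always nonnegative, and the Bayes rule is realized with margin by a member of $\mathcal F$. So (F4) proves the first claim.

For the second claim, let $\hat f$ minimize $\hat R_\delta$ over $\mathcal F$, and use $\mathbb E\hat R_\delta(\hat f)\le\inf_f\pi\{yf(x)<\delta\}$. ∎

## Appendix A. Proof of Lemma 3

Take $t,V,h,H,a_0,a_2$ from Lemma 2. If $V=\mathbb R^l$, we may use $\tilde g=g$, so assume otherwise. Orthonormality of the $e_\alpha$ gives
$$\|a_0\|^2+\|h\|^2\le\rho^2,\qquad \sum_{i,j}\|(a_2)_{ij}\|^2\le2\|h\|^2, \tag{5}$$
where the norms of $a_0$ and $(a_2)_{ij}$ are taken in $\mathcal H(V)$.

Let $G:V^\perp\to\mathbb R^s$ have independent standard Gaussian entries, and put $\Delta:=G^TG/s-I$. For a symmetric matrix $S$,
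$$\mathbb E\langle S,\Delta\rangle=0,\qquad\mathbb E\langle S,\Delta\rangle^2=2\|S\|_F^2/s. \tag{6}$$

**Construction.** We start from the Fourier representation that underlies random features [14]. Let $\omega$ be a standard Gaussian vector in $V^\perp$. The Hermite polynomials satisfy
$$e_\alpha(w)=\mathbb E\big[(-\mathrm i)^{|\alpha|}\mathrm{He}_\alpha(\omega)e^{\mathrm i\langle\omega,w\rangle}\big]/\sqrt{\alpha!}.$$
Hence there is a map $\omega\mapsto\hat h_\omega$ into the complexification of $\mathcal H(V)$ such that
$$h(v+w)=\mathbb E\big[\hat h_\omega(v)e^{\mathrm i\langle\omega,w\rangle}\big],\qquad\mathbb E\|\hat h_\omega\|^2=\|h\|^2.$$
With $\theta$ uniform on the unit sphere of $\mathbb R^s$, define
$$h_G(v+w):=\operatorname{Re}\mathbb E_\theta\big[\hat h_{G^T\theta}(v)e^{\mathrm i\langle\theta,Gw\rangle}\big],\qquad q(v):=a_0(v)+\tfrac12\langle a_2(v),\Delta\rangle,$$
$$\tilde g(v+w):=e^{-|Gw|^2/(2s)}q(v)+h_G(v+w).$$

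**Norm.** Let $L_1z$ list the coordinates of $v$, padded with zeros, and let $L_2z:=Gw/\sqrt s$. These define $J\in\mathcal J_s$ as a sum of two kernels.

The first term of $\tilde g$ is $q(v)\Gamma(L_2z,0)$, which has norm at most $\|q\|$ for the first kernel. The second kernel equals $\Gamma(v,v')\mathbb E_\theta\cos\langle\theta,G(w-w')\rangle$. For it, $h_G$ has squared norm at most $\mathbb E_\theta\|\hat h_{G^T\theta}\|^2$. For each fixed $\theta$, the vector $G^T\theta$ is exactly standard Gaussian. By (5) and (6),
$$\mathbb E\|\tilde g\|_J^2\le\|a_0\|^2+\|h\|^2/s+\|h\|^2\le2\rho^2.$$

**The error in $h_G$.** Fix $z=v+w$, and put $\Psi(\omega):=\operatorname{Re}(\hat h_\omega(v)e^{\mathrm i\langle\omega,w\rangle})$. Then $h_G(z)=\mathbb E_\theta\Psi(G^T\theta)$ and $\mathbb E\Psi^2\le\rho^2$. Let $\Psi=\sum_j\Psi_j$ be the decomposition by Hermite degree. Differentiating the Fourier representation twice in $w$ gives $\mathbb E[\Psi(\omega)(\omega\omega^T-I)]=-H(z)$. Therefore
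$$\Psi_0=h(z),\qquad\Psi_2(\omega)=-\tfrac12\langle H(z),\omega\omega^T-I\rangle.$$
Since $\mathbb E\theta\theta^T=I/s$, it follows that
$$h_G(z)=h(z)-\tfrac12\langle H(z),\Delta\rangle+T,\qquad T:=\sum_{j\notin\{0,2\}}\mathbb E_\theta\Psi_j(G^T\theta).$$

For unit vectors $\theta,\theta'$, the Gaussian vectors $G^T\theta$ and $G^T\theta'$ have cross-covariance $\langle\theta,\theta'\rangle I$. Mehler's formula gives
$$\mathbb E_G\big[\Psi_i(G^T\theta)\Psi_j(G^T\theta')\big]=\mathbf 1\{i=j\}\,\langle\theta,\theta'\rangle^j\,\mathbb E\Psi_j^2.$$
For independent uniform $\theta,\theta'$, the odd moments of $\langle\theta,\theta'\rangle$ vanish. The even moments of order at least four are at most $3/(s(s+2))$. Hence $\mathbb ET^2\le3\rho^2/s^2$.

**The total error.** Put $\gamma:=e^{-|w|^2/2}$ and $\lambda:=|Gw|^2/(s|w|^2)$, with $\lambda:=1$ if $w=0$. Since $g(z)=\gamma a_0(v)+h(z)$,
$$\tilde g(z)-g(z)=(\gamma^\lambda-\gamma)q(v)+\tfrac12\langle\gamma a_2(v)-H(z),\Delta\rangle+T. \tag{7}$$
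Apply Chebyshev's inequality four times, using (2), (5) and (6). With probability at least $1-4/400$, we have
$$|\lambda-1|\le\frac{30}{\sqrt s},\quad|q(v)-a_0(v)|\le20t,\quad\tfrac12\big|\langle\gamma a_2(v)-H(z),\Delta\rangle\big|\le\frac{85\rho}s,\quad|T|\le\frac{35\rho}s.$$

It remains to bound the first term of (7) on this event. For large $C_0$, we have $21t\le\rho$ and $|\lambda-1|\le1/(4\log\rho)\leq1/4$. In particular $|q(v)|\le2\rho$. Put $m:=\gamma|q(v)|$. The first bound in (2) gives $m\le|g(z)|+21t$. By the mean value theorem,
$$|\gamma^\lambda-\gamma|\,|q(v)|\le|\lambda-1|\,\gamma^{1-|\lambda-1|}\log(1/\gamma)\,|q(v)|. \tag{8}$$

If $\gamma<\rho^{-4}$, then $\gamma^{3/4}\log(1/\gamma)\le\gamma^{1/4}\le1/\rho$, so (8) is at most $2|\lambda-1|$.

If $\gamma\ge\rho^{-4}$, then $\gamma^{-|\lambda-1|}\le e$. Also $m\log(1/\gamma)\le\eta(m)$, because $m\le2\rho\gamma$. So (8) is at most $e|\lambda-1|\eta(m)$, and
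$$\eta(m)\le\eta(|g(z)|)+\eta(21t)\le\eta(|g(z)|)+\frac{21\rho\log s}{\sqrt s}.$$

In both cases (7) yields (3). ∎

## Appendix B. Proof of Lemma 4

**Covering the Gram matrices.** Each of the profiles $\phi(r)=e^{-r^2/2}$ and $\phi(r)=\Omega_s(r)$ is $1$-Lipschitz and satisfies $|\phi(r)|\le\min\{1,1/r\}$. For $\Omega_s$, the Lipschitz bound follows from $\mathbb E|\sqrt s\,\theta_1|\le1$. The density of $\sqrt s\,\theta_1$ is unimodal and bounded by $1/\sqrt{2\pi}$. Its total variation is thus below one, and integration by parts gives the decay.

Truncating $r$ at $1/\varepsilon$ therefore changes $\phi(r)$ by at most $2\varepsilon$. So an $\varepsilon^2$-net of the functions $\min\{1,\varepsilon|L\xi|\}$ yields a $5\varepsilon$-net of the functions $\phi(|L\xi|)$. Apply (F1) with $Q$ uniform on the $N^2$ differences $x_i-x_j$, and combine the nets for the factors of the kernel. It follows that the Gram matrices of $\mathcal J$ have an $\varepsilon N$-net in Frobenius norm of size at most $\varepsilon^{-Cp}$, consisting of Gram matrices of $\mathcal J$. We take $\varepsilon:=(40\rho)^{-2}$.

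**Averaging over signs.** Let $\varphi(a):=\max\{-1,\min\{1,4a-2\}\}$. For every $\sigma$, the hypothesis gives
$$\sum_i\sigma_i\varphi\big(y_i(\tilde g(x_i)+b)\big)\ge0.8N.$$
If $M$ is the Gram matrix of $J$, then $(\tilde g(x_i))_i=M^{1/2}u$ for some $|u|\le3\rho$. For the nearest net element $M'$,
$$\|M^{1/2}-M'^{1/2}\|_{\rm op}\le\|M-M'\|_{\rm op}^{1/2}\le\sqrt{\varepsilon N}.$$
Replacing $M$ by $M'$ changes the sum by at most $12\rho\sqrt\varepsilon\,N=0.3N$. Hence $\max_{M'}Z_{M'}(\sigma)\ge N/2$ for every $\sigma$, where
$$Z_{M'}(\sigma):=\sup_{|u|\le3\rho,\,|b|\le\rho}\ \sum_i\sigma_i\varphi\big(y_i((M'^{1/2}u)_i+b)\big).$$

Let $\sigma$ be uniform. The contraction inequality and $\operatorname{tr}M'\le2N$ give $\mathbb EZ_{M'}\le21\rho\sqrt N$. Changing one sign changes $Z_{M'}$ by at most $2$, so $Z_{M'}$ is sub-Gaussian with variance proxy $N$. The maximal inequality now gives
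$$N/2\le21\rho\sqrt N+C\sqrt{Np\log\rho},$$
which proves the lemma. ∎

## Appendix C. Proofs of Proposition 5 and Theorem 7

For Proposition 5, it suffices to obtain each of $\rho^2$, $l\min\{l,\rho\sqrt{\log\rho}\}$ and $l\min\{l,\eta(\beta)^2\}$ up to a constant factor.

**Step 1: two simple sets.** Take $\lfloor\rho^2/2\rfloor$ distinct points, and choose $A$ so large that their Gram matrix dominates $I/2$. Every sign vector then has an interpolant of norm at most $\rho$.

Next, take the $l$ coordinate vectors $\mathbf e_i$. Given $\sigma$, map $\mathbf e_i$ to $a\sigma_i\in\mathbb R$ with $a$ large. There are at most two images, and they are far apart, so $\sigma$ has an interpolant of norm at most $2$.

These two sets prove the proposition when $l\le3$ or $\rho$ is bounded by an absolute constant. Assume from now on that $l\ge4$ and that $\rho$ is large.

The remaining constructions use the standard factorization of a sign matrix with $k$ rows at margin $1/\sqrt k$ (cf. [4]). For $1\le k\le l/2$, take the $k(l-k)\ge kl/2$ points
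$$x_{ij}:=\mathbf e_i+\mathbf e_{k+j},\qquad i\in[k],\ j\in[l-k].$$
Given signs $\sigma_{ij}$ and numbers $r,r'>0$, define $L:\mathbb R^l\to\mathbb R^k$ by
$$L\mathbf e_i:=r\mathbf e_i,\qquad L\mathbf e_{k+j}:=\frac{r'}{\sqrt k}\sum_{i\le k}\sigma_{ij}\mathbf e_i.$$
The images $z_{ij}:=Lx_{ij}$ satisfy
$$|z_{ij}|^2=r^2+r'^2+2rr'\sigma_{ij}/\sqrt k. \tag{9}$$

**Step 2: no offset.** Let $k\ge2$, $r^2=\log k$, $r'=1$ and $\zeta:=r/\sqrt k\le1$. Define
$$g_1:=\sqrt{ek}\,\Gamma(0,\cdot),\qquad g_2:=\sqrt e\sum_{i'\le k}\big(\Gamma(r\mathbf e_{i'},\cdot)+\Gamma(-r\mathbf e_{i'},\cdot)\big).$$
Then $\|g_1\|^2=ek$ and $\|g_2\|^2=2ek\,(1+2(k-1)/k+k^{-2})\le6ek$.

Put $p:=e^{-\zeta\sigma_{ij}}$. By (9), $g_1(z_{ij})=p$. In $g_2(z_{ij})$, the index $i'=i$ contributes $1+p^2/k^2$, and every other index contributes $2p\cosh\zeta/k$. Since $p^2=2p\cosh\zeta-1$,
$$g_2(z_{ij})=(1-k^{-2})+2(1-k^{-1}+k^{-2})\,p\cosh\zeta.$$
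Thus some combination $g_3$ of $g_1$ and $g_2$, with bounded coefficients, equals $1$ at every $z_{ij}$. The function
$$g:=(g_3\cosh\zeta-g_1)/\sinh\zeta$$
satisfies $g(z_{ij})=\sigma_{ij}$ and $\|g\|\le C\sqrt k/\zeta=Ck/\sqrt{\log k}$. For $k=\lfloor\min\{l/2,c\rho\sqrt{\log\rho}\}\rfloor$, this norm is at most $\rho$.

**Step 3: with an offset.** If $\beta<2e$, then $\eta(\beta)^2\le C\rho$ and Step 2 suffices. Otherwise put $b:=\beta/e\ge2$ and $r^2=r'^2=\log(\rho/b)\ge1$. Let $f(x):=b-\rho\,\Gamma(0,Lx)$, which belongs to $\mathcal F$. By (9),
$$f(x_{ij})=b\big(1-e^{-r^2\sigma_{ij}/\sqrt k}\big),\qquad\text{so}\qquad\sigma_{ij}f(x_{ij})\ge\frac b2\min\Big\{1,\frac{r^2}{\sqrt k}\Big\}.$$
This is at least $1$ for $k=\lfloor\min\{l/2,(br^2/2)^2\}\rfloor$. Since $br^2\ge\eta(\beta)/(2e)$, Proposition 5 follows. ∎

**Proof of Theorem 7.** Use the same points with $r=r'=1$ and $A=L^TL$, and regard $\mathbb R^k$ as a subspace of $\mathbb R^{k+1}$. The function
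$$g(z):=\frac{\psi(|z-\mathbf e_{k+1}|^2)}{\psi(3)}-\frac{\psi(|z|^2)}{\psi(2)}$$
has norm at most $2/\psi(3)$ in the RKHS of $\psi(|z-z'|^2)$. By (9), $g(z_{ij})=\chi(2\sigma_{ij}/\sqrt k)$, where
$$\chi(a):=\frac{\psi(3+a)}{\psi(3)}-\frac{\psi(2+a)}{\psi(2)}.$$

On $(0,\infty)$, the second derivative of $\log\psi$ is the variance of an exponential tilt of $\nu$. It is positive because $\nu$ is not a point mass. Hence $\psi(3+a)/\psi(2+a)$ is strictly increasing for $a\geq-2$, and $\chi'(0)>0$. By compactness, $\chi(a)/a$ is bounded below by a positive constant on $[-2,2]\setminus\{0\}$.

After rescaling $g$, every sign pattern is therefore realized with margin $1$ and norm $O_\psi(\sqrt k)$. Take $k=\lfloor\min\{l/2,c'_\psi\rho^2\}\rfloor$ with $c'_\psi$ small enough. ∎

## Appendix D. Proof of Theorem 9

Let $Z:=\sup_{f\in\mathcal F}\mathcal E_\delta(f)$. Changing one sample changes $Z$ by at most $1/n$. Reveal the chains one at a time. By independence and (F3), the martingale increment due to chain $P$ is conditionally sub-Gaussian with variance proxy $Cn_P\tau_P/n^2$. So, with probability at least $1-\alpha$,
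$$Z\le\mathbb EZ+C\sqrt{\bar\tau\log(1/\alpha)/n}. \tag{10}$$

To bound $\mathbb EZ$, put $k_P:=\min\{n_P,\tau_P\lceil2\log_2n\rceil\}$. In each chain, choose one residue class of times modulo $k_P$ uniformly at random. Give each sample in that class the weight $w_i:=k_P/n$. Let $S$ be the set of all chosen samples, and let $P(i)$ be the chain of sample $i$. Every sample has expected weight $1/n$, so
$$\mathcal E_\delta(f)=\mathbb E_S\sum_{i\in S}w_i\Big(\pi_{P(i)}\{yf(x)\le0\}-\mathbf 1\{Y_if(X_i)<1\}\Big).$$
It suffices to bound the expected supremum of the inner sum for each fixed $S$. The weights satisfy
$$\sum_{i\in S}w_i\le2,\qquad\sum_{i\in S}w_i^2\le\frac2{n^2}\sum_Pn_Pk_P\le\frac{C\bar\tau\log n}n.$$

After $j\tau_P$ steps, chain $P$ is within $2^{-j}$ of $\pi_P$ in total variation, from any starting state. The joint law of the chosen samples is thus within $1/n$ of the product of their stationary laws. At a cost of at most $4/n$, we may assume that they are independent.

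Introduce an independent copy $(X_i',Y_i')_{i\in S}$. By Jensen's inequality, the expected supremum is at most
$$\mathbb E\sup_f\sum_{i\in S}w_i\Big(\mathbf 1\{Y_i'f(X_i')\le0\}-\mathbf 1\{Y_if(X_i)<1\}\Big). \tag{11}$$
Since the samples are now independent, (11) is unchanged if each sample is swapped with its copy according to an independent random sign $\varepsilon_i$. Condition on the points before the swaps.

Associate with $f$ the partial Boolean function that equals $1$ where $yf(x)\le0$ and $0$ where $yf(x)\ge1$. By Definition 1, these partial functions have VC dimension $D$. By (F2), on the at most $2n$ points they are extended by a family $\mathcal C$ with $\log|\mathcal C|\le CD\log^2n$. An extension $\phi$ of the partial function of $f$ satisfies
$$\mathbf 1\{yf(x)\le0\}\le\phi(x,y)\le\mathbf 1\{yf(x)<1\}.$$
The conditional expectation in (11) is therefore at most
$$\mathbb E_\varepsilon\max_{\phi\in\mathcal C}\sum_{i\in S}\varepsilon_iw_i\big(\phi(X_i',Y_i')-\phi(X_i,Y_i)\big)\le\sqrt{2\log|\mathcal C|\sum_{i\in S}w_i^2}\le C\sqrt{\frac{\bar\tau D\log^3n}n}.$$
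Together with (10), this proves the theorem. ∎
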